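\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fiso}{\mathcal{F}_{\mathtt{ISO}}}
\newcommand{\Flin}{\mathcal{F}_{\mathtt{LIN}}}
\newcommand{\flin}{f_{\mathtt{LIN}}}
\newcommand{\fcv}{f_{\mathtt{CV}}}
\newcommand{\fagg}{f_{\mathtt{AGG}}}
\newcommand{\gch}{\widehat g_{\mathtt{CH}}}
\newcommand{\giso}{\widehat g_{\mathtt{ISO}}}

\title{How Many Evaluations Are Enough?\\ The Minimax Rate for Learning Monotone Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

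\begin{abstract}
Evaluators often score an item on several criteria and then give it an overall score. Kitch and Shah (2026) learn the map from criteria to overall scores assuming only that it is monotone. For $N$ evaluations and $d$ criteria, their error bound is $N^{-1/d}$ times a power of $\log N$ and a constant that depends on $d$.

We determine the minimax error up to universal constants, jointly in $d$, the sample size $N\ge 2^d$, the number $m$ of values per criterion, and the non-uniformity of the criteria scores. For uniform scores and $N\le m^d$, it is $N^{-1/d}/\sqrt d$. One polynomial-time algorithm attains the optimal rate in every regime, and its error never exceeds that of linear regression by more than $34/N$. For $d=2$, this removes the logarithm in the best known bound for bivariate isotonic regression. The same argument proves a conjecture of Gao and Wellner (2007) on the entropy of multivariate monotone functions.
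\end{abstract}

\section{Introduction}

A conference reviewer rates the soundness, presentation and contribution of a paper before recommending a decision. A hotel guest rates the room, service and location before rating the stay. The function that turns such criteria scores into an overall score describes what the evaluators care about. It need not be linear, but it is usually safe to assume that raising one criterion score does not lower the overall score.

Kitch and Shah (2026) proposed a cross-validated estimator for this setting. Their main result (their Theorem 5.1) has two parts. Over linear preferences, the worst-case error is at most $C\log|\Lambda|$ times that of linear regression, where $\Lambda$ is the set of tuning parameters. Over all monotone preferences, the stated bound is of order $N^{-1/d}\log^{\gamma_d}N$, where $\gamma_2=9/2$ and $\gamma_d=(d^2+d+1)/2$ for $d\ge3$.

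This bound does not show the cost of adding criteria, the benefit of a coarse rating scale, or the effect of unevenly spread scores. We therefore ask: \textit{How accurately can a monotone preference function be learned from $N$ evaluations?}

\medskip\noindent\textbf{Our approach.} We keep the model of Kitch and Shah and change the estimator. We add fits that work at several resolutions, and we average the candidate fits instead of selecting one. Table~\ref{tab:compare} compares the outcome with the best earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & $d=2$ & $d\ge3$\\
\midrule
Han et al.\ (2019); Kitch and Shah (2026) & $CN^{-1/2}\log^{9/2}N$ & $C_dN^{-1/d}\log^{\gamma_d}N$\\
Han (2021) & $CN^{-1/2}\log^2N$ & $C_dN^{-1/d}\log N$\\
Deng and Zhang (2020) & $CN^{-1/2}\log N$ & $C_dN^{-1/d}$\\
This paper, with a matching lower bound & $CN^{-1/2}$ & $Cd^{-1/2}N^{-1/d}$\\
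\bottomrule
\end{tabular}
\caption{Error bounds for uniformly distributed scores on a fine scale. The constant $C$ is universal, while $C_d$ depends on $d$.}\label{tab:compare}
\end{table}

\noindent\textbf{Our contributions:}

\medskip\underline{\textit{Problems with the existing guarantee.}}
\begin{itemize}
\item \textit{A lower bound for every estimator.} We prove a lower bound with explicit dependence on all parameters. It shows that the bound of Kitch and Shah needs an additional hypothesis on the distribution of scores (Proposition~\ref{prop:lower}).
\item \textit{A lower bound for the existing estimator.} With many criteria, their estimator can have constant error where the optimal error tends to zero (Proposition~\ref{prop:cv}).
\end{itemize}

\underline{\textit{Algorithmic solution.}}
\begin{itemize}
\item \textit{The optimal rate.} Our algorithm matches the lower bound up to a universal constant whenever $N\ge2^d$, without knowing the distribution of scores. It also competes with linear regression on each preference function, with leading constant one (Theorem~\ref{thm:main}).
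\item \textit{The entropy of monotone functions.} We determine the order of the bracketing entropy in the critical case, in every dimension (Theorem~\ref{thm:entropy}).
\end{itemize}

\section{Related work}

In one dimension, isotonic regression has error of order $N^{-2/3}$ (see Zhang, 2002). Chatterjee, Guntuboyina and Sen (2018) for $d=2$, and Han et al.\ (2019) for general $d$, showed that least squares attains the minimax rate $N^{-1/d}$ up to logarithms. Han (2021) reduced the logarithms by working with upper sets. The closest result to ours is that of Deng and Zhang (2020), whose block estimator removes the logarithm for $d\ge3$ and leaves one factor of $\log N$ for $d=2$. After rescaling the noise, their lattice bounds also contain the fixed-design, fixed-$d$ forms of the terms we call $r_2$ and $r_4$, with the same logarithm for $d=2$. We close the gap for $d=2$ and find the dependence on $d$ and on the design. Our lower bound refines the antichain constructions in these papers. Our reduction to three dimensions adapts the slicing argument of Han et al.

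Gao and Wellner (2007) found the order of the $L_p$ bracketing entropy of monotone functions for every $p\ne d/(d-1)$. At $p=d/(d-1)$ their upper bound has an extra logarithmic factor, which they conjectured to be unnecessary. They removed it for ordinary covering numbers when $d\ge3$. Like them, we refine dyadic cubes according to oscillation. The new step is to count the refined cubes over all scales together. This count is analogous to the weak-$\ell_1$ bound of Cohen et al.\ (1999) for Haar coefficients of functions of bounded variation, although it controls the full oscillation on each cube. Coding adaptive partitions by trees goes back to Birman and Solomyak (1967); see also Cohen et al.\ (2001). Our tree estimator combines dyadic CART (Donoho, 1997) with complexity regularization (Barron, 1991).

The factor $\sqrt d$ is familiar in learning theory. Bshouty and Tamon (1996) learn monotone Boolean functions using the fact that their total influence is $O(\sqrt d)$. Kunsch (2018) extends this method to $[0,1]^d$ with Haar functions, for noiseless $L_1$ approximation. For large $N$, his bounds on that error are $N^{-1/d}/(6d)$ and $dN^{-1/d}$. We use the same influence idea with unevenly spaced partitions and the sparse grids of Smolyak (1963). Biau (2026) studies noisy regression on $\{0,1\}^d$ under an additional bound on the influence.

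Finally, our averaging step is the progressive mixture rule (Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). Its guarantee is known, and we include a proof for completeness.

\section{Model overview}

There are $d\ge2$ criteria, each scored in $[m]=\{1,\dots,m\}$ with $m\ge2$. We order $\X=[m]^d$ coordinate-wise and call a function \emph{isotonic} if it is non-decreasing in this order. Let $\Fiso$ be the set of isotonic functions $\X\to[0,1]$, and let $\Flin$ be the affine functions in $\Fiso$. The letters $c,C$ denote positive universal constants, and $C_d$ a constant depending only on $d$. Their values may change between occurrences.

\subsection{Learning preference functions}

We observe $N$ independent and identically distributed pairs $(x^{(j)},y^{(j)})$, where $x^{(j)}\sim P$ and $y^{(j)}=f(x^{(j)})+w^{(j)}$. Our upper bounds assume only that
\begin{equation}\label{eq:noise}
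\E\big[e^{\theta w^{(j)}}\mid x^{(j)}\big]\le e^{\theta^2/2}\qquad\text{for all }\theta\in\mathbb R.
\end{equation}
This includes the independent $\mathcal N(0,1)$ noise of Kitch and Shah, which we call \emph{Gaussian noise}. Writing $\|g\|_P^2=\sum_xP(x)g(x)^2$, the error of an estimator is $R(\widehat f,f)=\E\|\widehat f-f\|_P^2$.

\subsection{Distributions of criteria scores}

Let $\mu$ be the uniform distribution on $\X$. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of distributions with $P(x)\le\kappa/m^d$ for all $x$. Thus $\mathcal P_1=\{\mu\}$, and $\mathcal P_{m^d}$ contains every distribution. The optimal rate will be $r=\min\{1,r_1,r_2,r_3,r_4\}$, where
\begin{equation}\label{eq:rate}
r_1=\frac{\kappa^{1-1/d}}{\sqrt d\,N^{1/d}},\qquad
r_2=\sqrt{\frac{\kappa\,m^{d-2}}{dN}},\qquad
r_3=\left(\frac{m^{d-1}}{\sqrt d\,N}\right)^{2/3},\qquad
r_4=\frac{m^d}{N}.
\end{equation}

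\section{Problems with the existing guarantee}\label{sec:problems}

\subsection{Unevenly distributed scores}

We first ask what no estimator can do, even one that knows $P$.

\begin{proposition}\label{prop:lower}
Assume Gaussian noise. For all $d,m\ge2$, $N\ge1$ and $\kappa\ge1$, there is a $P\in\mathcal P_\kappa$ with $P\ge\mu/2$ such that
\[\inf_{\widehat f}\sup_{f\in\Fiso}R(\widehat f,f)\ge c\,r.\]
\end{proposition}

Part (b) of the theorem of Kitch and Shah assumes only $P\ge p_{\min}\mu$, and its constant depends only on $d$ and $p_{\min}$. It cannot hold in that generality. Taking $\kappa=m^d$ and $m^{d-1}\ge\sqrt d\,N$ gives $r=1$ with $p_{\min}=1/2$, however large $N$ is. Their proof uses an upper bound on $m^dP(x)$ that is not among the hypotheses. The parameter $\kappa$ supplies this upper bound, and our guarantee will need no lower bound on $P$.

\textit{Proof sketch}: We divide $\X$ into a $k\times\dots\times k$ array of cells. Cells with the same index sum are incomparable, so their values can be perturbed independently. Most of the mass lies on $O(k\sqrt d)$ index sums. We perturb the heaviest of these and tilt $P$ towards them. The full proof is in Appendix~\ref{app:lower}.

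\subsection{Many criteria}

For each $\lambda$ in a finite set $\Lambda\subseteq[0,\infty]$, Kitch and Shah compute a fit $\widehat f_\lambda\in\Fiso$ by isotonic least squares, with a penalty of weight $\lambda$ on the distance from linear functions. The fit $\widehat f_\infty$ is a truncated affine function. For finite $\lambda$, their interpolation gives one common value to all points that are comparable to no observed input. Their estimator $\fcv$ is one of these fits, chosen by validation.

\begin{proposition}\label{prop:cv}
Let $m=8$, $N=2^d$, $P=\mu$, and $f(x)=\mathbb I\{x_1\ge5,\ x_2\ge5\}$. For any $\Lambda$, with or without refitting on the full data, $R(\fcv,f)\ge1/256-o(1)$ as $d\to\infty$.
\end{proposition}

Here $r\le1/\sqrt d$, so reaching the optimal rate requires a different estimator.

\textit{Proof sketch}: A typical point is comparable to no observed input. Every fit is therefore truncated affine or nearly constant, and $f$ is far from both kinds of function. The full proof is in Appendix~\ref{app:cv}.

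\section{Our algorithm and theoretical guarantees}\label{sec:solution}

\subsection{Overview of our algorithm}\label{sec:algorithm}

Let $N\ge4$. We fit candidates on a training set of $n=\lfloor3N/4\rfloor\ge N/2$ observations and combine them on the remaining $n'\ge N/4$. As in Kitch and Shah, $\flin$ denotes non-negative least squares (linear regression) on the training set.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Fit four groups of candidates on the training set:
\begin{enumerate}
\item[(i)] the linear fit $\flin$;
\item[(ii)] the fits $\widehat f_\lambda$, $\lambda\in\Lambda$;
\item[(iii)] the chain fit $\gch$;
\item[(iv)] a least squares fit $\giso$ over $\Fiso$, and a fit $\widehat g_k$ for each $k\in\{1,2,4,\dots\}$ with $k^d\le N^3$. This is a tree fit if $d=2$ and a sparse grid fit if $d\ge3$.
\end{enumerate}
\item Truncate all candidates to $[0,1]$. Give each group prior weight $1/4$, divided equally among its members.
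\item Return the aggregate $\fagg$ computed on the validation set.
\end{enumerate}
\end{quote}

\paragraph{Chain fit.} A chain is a totally ordered subset. For every $j\ge1$, the grid $[m]^j$ has an explicit partition into as many chains as there are points in its largest level $\{x:\sum_ix_i=s\}$ (de Bruijn et al., 1951). That level has at most $2m^{j-1}/\sqrt j$ points (Mattner and Roos, 2008). Hence
\begin{equation}\label{eq:chains}
[m]^j\text{ can be partitioned into at most }2m^{j-1}/\sqrt j\text{ chains.}
\end{equation}
On each chain in this partition of $\X$, we compute the one-dimensional isotonic regression at the observed inputs. We truncate it and extend it to any non-decreasing $[0,1]$-valued function on the chain. This defines $\gch$. If $m^d>N^3$, we skip the computation and set $\gch=0$.

\paragraph{Tree fit.} We define trees for all $d$, although the algorithm uses them only for $d=2$. Write $h_Q$ for the side length of a half-open dyadic cube $Q\subseteq[0,1)^d$. For $\eps\in(0,1]$, an \emph{$\eps$-tree} $T$ is obtained from the root $[0,1)^d$ by repeatedly splitting cubes into their $2^d$ children. Only cubes with $h_Q^{d-1}>\eps$ may be split. Every node $Q$ carries an integer label $z_Q\in[0,h_Q^{d-1}/\eps]$. The function $g_T$ equals $\eps h_Q^{1-d}z_Q\in[0,1]$ on each leaf $Q$.

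Put $e_Q=z_Q$ at the root, and $e_Q=z_Q-\lfloor2^{1-d}z_{Q'}\rfloor$ if $Q$ has parent $Q'$. The \emph{length} of $T$ is
\[\ell(T)=\sum_{Q\in T}\big(2+2\log(1+|e_Q|)\big).\]
Let $\bar m$ be the power of two in $[m,2m)$, and identify $x\in[m]^2$ with $(x-\one)/\bar m$, where $\one$ is the all-ones vector. The tree fit is $\widehat g_k=g_T$, where $T$ minimizes $\sum_{j\le n}(y^{(j)}-g_T(x^{(j)}))^2+4\ell(T)$ over all $(1/k)$-trees.

\paragraph{Sparse grid fit.} Let $\Phi(u)=(u/4)^{1/3}$ on $[0,1/2]$, and extend it by $\Phi(1-u)=1-\Phi(u)$. Group the scores $x\in[m]$ by the value of $\lfloor2^j\Phi((x-\frac12)/m)\rfloor$. This gives nested partitions $\mathcal I_j$, $j\ge0$, of $[m]$ into at most $2^j$ intervals. Let $E_j$ be the operator that averages a function over each interval of $\mathcal I_j$.

Let $k=2^q$ and $t=\lfloor d/100\rfloor$. Put $D_0=E_q$ and $D_a=E_{q+a}-E_{q+a-1}$ for $a\ge1$. For $\alpha\in\mathbb Z_{\ge0}^d$, write $|\alpha|=\sum_i\alpha_i$ and $\Delta_\alpha=\bigotimes_iD_{\alpha_i}$. Expanding the differences defines integers $c_\beta$ with
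\begin{equation}\label{eq:smolyak}
\Pi_k:=\sum_{|\alpha|\le t}\Delta_\alpha=\sum_{|\beta|\le t}c_\beta\bigotimes_{i=1}^dE_{q+\beta_i}.
\end{equation}
Let $\mathcal M_\beta$ consist of the functions in $\Fiso$ that are constant on each cell of $\prod_i\mathcal I_{q+\beta_i}$. The sparse grid fit $\widehat g_k$ is a least squares fit over
\[\G_k=\Big\{\sum_{|\beta|\le t}c_\beta g_\beta:\ g_\beta\in\mathcal M_\beta\Big\}.\]

\paragraph{Aggregation.} Let $g_i$ be the candidates and $\pi_i$ their prior weights. Index the validation set by $1,\dots,n'$, and set
\[\pi_i^{(j)}\propto\pi_i\exp\Big(-\frac16\sum_{l<j}\big(y^{(l)}-g_i(x^{(l)})\big)^2\Big),\qquad
\fagg=\frac1{n'}\sum_{j=1}^{n'}\sum_i\pi_i^{(j)}g_i,\]
where each $\pi^{(j)}$ is normalized to sum to one.

\paragraph{Computation.} The tree fit is a dynamic program over $O(k^2)$ squares with at most $k+1$ labels each. The fit $\giso$ is computed at the observed inputs and extended monotonically. For $N\ge2^d$, the sparse grid fit is a convex quadratic program in at most $2^t\binom{d+t}{t}k^d\le N^4$ variables, by \eqref{eq:B} below. The running time is then polynomial in $N$, $|\Lambda|$ and $\log m$.

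\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:main}
Let $d,m\ge2$ and $N\ge4$, and assume \eqref{eq:noise}.
\begin{enumerate}
\item[(a)] For every $P$ and every $f:\X\to[0,1]$,
\[R(\fagg,f)\le\min\left\{R(\flin,f)+\frac{34}N,\ \ \min_{\lambda\in\Lambda}R(\widehat f_\lambda,f)+\frac{24\log(4|\Lambda|)}N\right\}.\]
With Gaussian noise, it follows that $\sup_{f\in\Flin}R(\fagg,f)\le C\sup_{f\in\Flin}R(\flin,f)$.
\item[(b)] If $N\ge2^d$, then for every $\kappa\ge1$ and every $P\in\mathcal P_\kappa$,
\[\sup_{f\in\Fiso}R(\fagg,f)\le C\min\left\{1,\ \frac{\kappa^{1-1/d}}{\sqrt d\,N^{1/d}},\ \sqrt{\frac{\kappa\,m^{d-2}}{dN}},\ \left(\frac{m^{d-1}}{\sqrt d\,N}\right)^{2/3},\ \frac{m^d}N\right\}.\]
\end{enumerate}
\end{theorem}

Part (a) removes the factor $\log|\Lambda|$ from the comparison with linear regression. Part (b) and Proposition~\ref{prop:lower} show that, with Gaussian noise, the minimax error over $\Fiso$ and $\mathcal P_\kappa$ lies between $cr$ and $Cr$. For uniform scores,
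\[r=\begin{cases}
d^{-1/2}N^{-1/d}&\text{if }2^d\le N\le m^d,\\
\sqrt{m^{d-2}/(dN)}&\text{if }m^d\le N\le d\,m^{d+2},\\
m^d/N&\text{if }N\ge d\,m^{d+2}.
\end{cases}\]
With no restriction on $P$, the rate is $\min\{1,r_3,r_4\}$. The condition $N\ge2^d$ excludes only cases with $N^{-1/d}>1/2$, where the earlier bounds in Table~\ref{tab:compare} are of constant order or larger.

The function $\fagg$ need not be isotonic. If an isotonic output is required, one can project each candidate onto $\Fiso$ in $\|\cdot\|_\mu$ before aggregating, in time polynomial in $m^d$. This leaves groups (i) and (ii), and hence part (a), unchanged. Projection does not increase the $\|\cdot\|_\mu$ distance to $f\in\Fiso$. So if $P\ge p_{\min}\mu$, the bound in (b) grows by at most a factor $\kappa/p_{\min}$, which is $1$ for uniform scores.

\textit{Proof sketch}: The aggregate is nearly as good as each candidate, and the chain fit achieves $r_3$ and $r_4$. For $d=2$, we show that only $O(k)$ dyadic squares, over all scales, have side length times oscillation above $1/k$. This gives a tree of length $O(k)$ with squared error $O(\kappa/k)$. For $d\ge3$ and $\kappa N\ge m^d$, we use \eqref{eq:chains} to cut $\X$ into three-dimensional boxes of side about $m\sqrt d$, and deduce that $\giso$ achieves $r_2$. In the remaining case, sparse grids have squared error $O(\kappa/(k\sqrt d))$. They increase the estimation error by a factor exponential in $d$, which we cancel by taking $k$ a constant factor below $(\kappa N)^{1/d}$. The full proof is in Appendix~\ref{app:main}.

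\subsection{Entropy of monotone functions}

Let $\mathcal F_d$ be the set of isotonic functions $[0,1]^d\to[0,1]$. Its bracketing number $N_{[\,]}(\eta,\mathcal F_d,L_p)$ is the least number of pairs $(g,\bar g)$ with $\|\bar g-g\|_p\le\eta$ such that every $f\in\mathcal F_d$ satisfies $g\le f\le\bar g$ for some pair.

\begin{theorem}\label{thm:entropy}
For $d\ge2$, $p=d/(d-1)$ and $0<\eta\le1$, we have $\log N_{[\,]}(\eta,\mathcal F_d,L_p)\le C_d\,\eta^{-d}$.
\end{theorem}

Gao and Wellner (2007, Theorem 1.1) proved a lower bound of order $\eta^{-d}$ and an upper bound of order $\eta^{-d}\log^d(1/\eta)$ as $\eta\to0$. Theorem~\ref{thm:entropy} confirms the conjecture in their Remark 1.2. Its proof, in Appendix~\ref{app:entropy}, uses the same trees as our algorithm.

\section{Conclusion}

We have found the minimax error for learning a monotone preference function, up to universal constants, whenever $N\ge2^d$. Three questions remain.
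\begin{itemize}
\item \textit{Smaller samples.} We do not determine the rate for $N<2^d$. This range is closely related to the sample complexity of learning monotone Boolean functions.
\item \textit{Least squares with two criteria.} We attain $N^{-1/2}$ with trees. We do not decide whether plain isotonic least squares also attains it.
\item \textit{Practical performance.} We have not optimized constants or run experiments. It would be useful to learn at which sample sizes the new candidates begin to help.
\end{itemize}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In \textit{Nonparametric Functional Estimation and Related Topics}.

Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \textit{Mat. Sbornik}.

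Bshouty, N. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. \textit{J. ACM}.

Catoni, O. (2004). \textit{Statistical Learning Theory and Stochastic Optimization}. Springer.

Chatterjee, S., Guntuboyina, A. and Sen, B. (2018). On matrix estimation under monotonicity constraints. \textit{Bernoulli}.

Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. \textit{Appl. Comput. Harmon. Anal.}

Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. \textit{Amer. J. Math.}

de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. (1951). On the set of divisors of a number. \textit{Nieuw Arch. Wiskunde}.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \textit{Ann. Statist.}

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \textit{Ann. Statist.}

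Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. \textit{J. Multivariate Anal.} Numbering as in arXiv:math/0512641.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \textit{Ann. Statist.}

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. \textit{Ann. Statist.}

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. \textit{Ann. Statist.}

Kitch, M. and Shah, N. B. (2026). Learning what evaluators value: A reliable approach to modeling evaluator preferences. arXiv:2605.16615.

Kunsch, R. J. (2018). The difficulty of Monte Carlo approximation of multivariate monotone functions. arXiv:1803.00099.

Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.

Mattner, L. and Roos, B. (2008). Maximal probabilities of convolution powers of discrete uniform distributions. \textit{Statist. Probab. Lett.}

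Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \textit{Order Restricted Statistical Inference}. Wiley.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \textit{Dokl. Akad. Nauk SSSR}.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. \textit{Ann. Statist.}\par}

\appendix
\bigskip\noindent\textbf{\Large Appendices}

\section{Supplementary material for Section \ref{sec:problems}}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We use the following form of Assouad's lemma, which we prove at the end of this subsection.

\begin{lemma}\label{lem:assouad}
Let $A_1,\dots,A_D\subseteq\X$ be disjoint, and let $f_\theta=f_0+\delta\sum_i\theta_i\mathbb I_{A_i}$ for $\theta\in\{0,1\}^D$. If the noise is Gaussian and $N\delta^2P(A_i)\le1$ for all $i$, then every estimator satisfies $\max_\theta R(\widehat f,f_\theta)\ge\frac{\delta^2}{16}\sum_iP(A_i)$.
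\end{lemma}

Fix $k\in[m]$, an integer $1\le s\le k\sqrt d$, and reals $\rho\in[1,\kappa]$ and $\delta\in(0,1/s]$. Split $[m]$ into $k$ nonempty intervals of size at most $\lceil m/k\rceil$. This splits $\X$ into cells indexed by $[k]^d$, each of $\mu$-mass at most $v_k=(\lceil m/k\rceil/m)^d$. Note that $v_m=m^{-d}$ and $v_k\le(2/k)^d$.

The \emph{rank} of a point is the sum of the indices of its cell. Under $\mu$, it has variance at most $dk^2/4$. By Chebyshev's inequality, some set of at most $2k\sqrt d+1\le3k\sqrt d$ ranks has mass at least $3/4$. We can therefore choose at most $s$ ranks whose points form a set $A$ with $\mu(A)\ge s/(4k\sqrt d)$.

Let $P'$ be the distribution whose density relative to $\mu$ is $\min\{\rho,1/\mu(A)\}$ on $A$ and constant off $A$. That constant is at most $1$. Put $P=(\mu+P')/2$. Then $\mu/2\le P\le\rho\mu$ and $P(A)\ge\frac12\min\{1,\rho\mu(A)\}$.

Let the $A_i$ be the cells in $A$, and let $f_0(x)$ be $\delta$ times the number of chosen ranks strictly below the rank of $x$. If $x\le x'$, then either they share a cell or $x'$ has larger rank. Hence every $f_\theta$ is isotonic, with values in $[0,s\delta]\subseteq[0,1]$. Lemma~\ref{lem:assouad} gives
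\begin{equation}\label{eq:lower}
\inf_{\widehat f}\sup_{f\in\Fiso}R(\widehat f,f)\ge c\,\delta^2\min\Big\{1,\frac{\rho s}{k\sqrt d}\Big\}\qquad\text{whenever }N\delta^2\rho v_k\le1.
\end{equation}

\textbf{Case 1: $\kappa N\le m^d$.} Let $K=(\kappa N)^{1/d}$. Take $k=\min\{m,\lceil2K\rceil\}\le3K$, $s=\delta=1$ and $\rho=\kappa$. Then $v_k\le1/(\kappa N)$, and \eqref{eq:lower} gives $c\min\{1,r_1\}$.

\textbf{Case 2: $\kappa N>m^d$.} Take $k=m$ and $\rho\in[\rho_0,\kappa]$, where $\rho_0=\max\{1,m^d/N\}$. Let $\delta=\sqrt{m^d/(\rho N)}\le1$ and $s=\lfloor\min\{1/\delta,m\sqrt d\}\rfloor$. Since $\rho\ge1$, \eqref{eq:lower} gives $c\min\{\varphi_1(\rho),\varphi_2(\rho)\}$, where
\[\varphi_1(\rho)=\frac{m^d}{\rho N},\qquad\varphi_2(\rho)=\sqrt{\frac{\rho\,m^{d-2}}{dN}},\qquad\varphi_1\varphi_2^2=r_3^3.\]
If the two functions meet in $[\rho_0,\kappa]$, their common value is $r_3$. If $\varphi_2<\varphi_1$ throughout, then $\rho=\kappa$ gives $r_2$. If $\varphi_1<\varphi_2$ throughout, then $\rho=\rho_0$ gives $\min\{1,r_4\}$. Each of these is at least $r$. \qed

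\begin{proof}[Proof of Lemma \ref{lem:assouad}]
If two parameters differ only in $\theta_i$, the Kullback--Leibler divergence between the laws of the data is $N\delta^2P(A_i)/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$, any guess of $\theta_i$ is therefore wrong with probability at least $1/4$. Guess $\theta_i$ by asking whether $\widehat f$ is closer on $A_i$ to $f_0$ or to $f_0+\delta$, in $\|\cdot\|_P$. A wrong guess implies squared error at least $\delta^2P(A_i)/4$ on $A_i$. Now sum over $i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cv}}\label{app:cv}

Let $g$ be a truncated affine function, possibly constant. For each $z\in[8]^{d-2}$, we have
\[g(5,5,z)\le\max\{g(4,6,z),g(6,4,z)\}.\]
The values of $f$ at these points are $1,0,0$, so $|g-f|\ge1/2$ at one of them. Hence $\|g-f\|_\mu^2\ge1/256$.

Let $V$ be the set of points comparable to one of the $N$ inputs. Each fit with finite $\lambda$ equals a constant in $[0,1]$ outside $V$. So $\|\fcv-f\|_\mu^2\ge1/256-\mu(V)$, whichever $\lambda$ is selected. By a union bound and symmetry,
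\[\E\,\mu(V)\le2\,\E_{x\sim\mu}\min\Big\{1,\ 2^d\prod_i(x_i/8)\Big\}.\]
This tends to zero by the law of large numbers, because $\E\log(x_i/4)=\frac18\log(8!/4^8)<0$. \qed

\section{Supplementary material for Section \ref{sec:solution}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We state lemmas as we need them and prove them in Appendix~\ref{app:lemmas}. Truncating a candidate to $[0,1]$ never increases its error.

\subsubsection{Proof of Theorem \ref{thm:main} (a)}

\begin{lemma}\label{lem:agg}
For every $f:\X\to[0,1]$ and every candidate $g_i$, we have $R(\fagg,f)\le R(g_i,f)+24\log(1/\pi_i)/N$.
\end{lemma}

The first claim follows because $24\log4<34$. For the second, apply Lemma~\ref{lem:assouad} with $D=1$, $A_1=\X$, $f_0=0$ and $\delta=N^{-1/2}$. It gives $\sup_{f\in\Flin}R(\flin,f)\ge1/(16N)$, which absorbs the term $34/N$. \qed

\subsubsection{Proof of Theorem \ref{thm:main} (b)}

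Fix $f\in\Fiso$ and $P\in\mathcal P_\kappa$. The bound $R(\fagg,f)\le1$ is immediate.

\paragraph{The terms $r_3$ and $r_4$.}
\begin{lemma}\label{lem:chain}
The chain fit for a partition of $\X$ into $W$ chains satisfies $R(\gch,f)\le C\min\{(W/n)^{2/3},m^d/n\}$.
\end{lemma}

If $\min\{r_3,r_4\}\le1$, then $m^{d-1}\le\sqrt d\,N$. So $m^d\le dN^2\le N^3$, and the chain fit is computed. Also $r_3,r_4\ge1/N$. Lemmas~\ref{lem:agg} and~\ref{lem:chain} with \eqref{eq:chains} now give $R(\fagg,f)\le C\min\{r_3,r_4\}$.

\paragraph{The terms $r_1$ and $r_2$.} Group (iv) has $O(\log N)$ members, and $d\le\log_2N$. For these candidates, the additive term in Lemma~\ref{lem:agg} is at most
\[C(\log N)/N\le C/\sqrt{dN}\le C\min\{r_1,r_2\}.\]
It thus suffices to find one with error at most $C\min\{r_1,r_2\}$, assuming that this minimum is at most $1$. Put $K=(\kappa N)^{1/d}\ge2$. Then
\[r_1=\frac{\kappa}{K\sqrt d}=\frac{K^{d-1}}{N\sqrt d},\qquad r_2=r_1\,(m/K)^{(d-2)/2}.\]
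Let $k=2^q$ be the largest power of two not exceeding $\max\{1,K/8\}$, so that $K/16<k\le K$. If $r_1\le1$, then $k^d\le K^{2(d-1)}\le dN^2\le N^3$, and $\widehat g_k$ is a candidate.

\paragraph{Case 1: $d=2$.} Here $r_1=r_2=\sqrt{\kappa/(2N)}$. We need two lemmas, the first of which holds in every dimension. For an $\eps$-tree $T$, let $\bar g_T=g_T+2\eps h_Q^{1-d}$ on each leaf $Q$.

\begin{lemma}\label{lem:tree}
Let $d\ge2$, $p=d/(d-1)$ and $\eps\in(0,1]$. Then $\sum_Te^{-\ell(T)}\le1$, where the sum is over all $\eps$-trees. For each $F\in\mathcal F_d$, there is an $\eps$-tree $T$ with
\[\ell(T)\le C_d/\eps,\qquad g_T\le F\le\bar g_T\ \text{ on }[0,1)^d,\qquad\|\bar g_T-g_T\|_p\le C_d\,\eps^{1/d}.\]
This tree splits no cube on which $F$ is constant.
\end{lemma}

\begin{lemma}\label{lem:pen}
Let $(g_T)$ be a finite family of $[0,1]$-valued functions with $\sum_Te^{-\ell(T)}\le1$. If $\widehat T$ minimizes $\sum_{j\le n}(y^{(j)}-g_T(x^{(j)}))^2+4\ell(T)$, then
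\[R(g_{\widehat T},f)\le\min_T\Big\{\frac94\|g_T-f\|_P^2+\frac{9\ell(T)}n\Big\}.\]
\end{lemma}

Define $F\in\mathcal F_2$ by $F(u)=f(x)$, where $x_i=\min\{m,\lfloor\bar mu_i\rfloor+1\}$. Take the tree $T$ of Lemma~\ref{lem:tree} with $\eps=1/k$. Both $F$ and $g_T$ are constant on dyadic squares of side $1/\bar m$. Therefore
\[\|g_T-f\|_P^2\le\kappa(\bar m/m)^2\|g_T-F\|_2^2\le C\kappa/k.\]
Lemma~\ref{lem:pen} gives $R(\widehat g_k,f)\le C(\kappa/k+k/N)\le C\sqrt{\kappa/N}$, as required.

\paragraph{Case 2: $d\ge3$ and $K\ge m$.} Here $r_2\le r_1$. For a class $\G$ of functions on $\X$, define
\[\Cn(\G)=\sup\ \E\sup_{g\in\G}\Big|\frac1n\sum_{j=1}^n\xi^{(j)}g(x^{(j)})\Big|.\]
The outer supremum is over independent and identically distributed pairs $(x^{(j)},\xi^{(j)})$ such that $x^{(j)}\sim P$ and $\xi^{(j)}$ satisfies \eqref{eq:noise}. A \emph{box} is a partially ordered set isomorphic to a product of three chains. Its \emph{sides} are the sizes of those chains.

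\begin{lemma}\label{lem:ls}
Let $\G$ be a compact class of functions bounded in absolute value by $B\ge1$. A least squares fit $\widehat g$ over $\G$ satisfies $R(\widehat g,f)\le\min_{g\in\G}\|g-f\|_P^2+10B\,\Cn(\G)$.
\end{lemma}

\begin{lemma}\label{lem:box}
Let a partially ordered set $G$ be partitioned into $M$ boxes with sides at most $L$, where $L$ is a power of two. Let $\tau:\X\to G$ satisfy $P(\tau^{-1}(z))\le v$ for all $z\in G$. Then the class $\G$ of functions $g\circ\tau$, with $g:G\to[0,1]$ isotonic, satisfies
\[\Cn(\G)\le CML^2\big(\sqrt{v/n}+1/n\big).\]
\end{lemma}

Write $d=d_1+d_2+d_3$ with $d_i\ge\lfloor d/3\rfloor\ge d/5$. Let $L$ be the power of two in $[m\sqrt d,2m\sqrt d)$. Partition $[m]^{d_i}$ as in \eqref{eq:chains}, and cut each chain into as few pieces of size at most $L$ as possible. The number of pieces is at most
\[2m^{d_i-1}/\sqrt{d_i}+m^{d_i}/L\le Cm^{d_i}/L.\]
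Products of pieces partition $\X$ into $M\le Cm^d/L^3$ boxes. Apply Lemmas~\ref{lem:ls} and~\ref{lem:box} with $\tau$ the identity and $v=\kappa/m^d$. Since $m^d\le\kappa N$, we obtain
\[R(\giso,f)\le\frac C{m\sqrt d}\left(\sqrt{\frac{\kappa m^d}N}+\frac{m^d}N\right)\le Cr_2.\]

\paragraph{Case 3: $d\ge3$ and $K<m$.} Here $r_1\le r_2$, and we use the sparse grid fit.

\begin{lemma}\label{lem:sparse}
For $f\in\Fiso$, we have $\Pi_kf\in\G_k$ and $\|f-\Pi_kf\|_\mu^2\le2000/(k\sqrt d)$.
\end{lemma}

Functions in $\G_k$ are bounded by $B=\sum_\beta|c_\beta|\ge1$. There are $\binom{d+t}t$ indices $\alpha$ in \eqref{eq:smolyak}, and each $\Delta_\alpha$ expands into at most $2^t$ terms. The binomial theorem gives $\binom{d+t}t\le100^t(1.01)^{d+t}\le(101e)^{d/100}$. Hence
\begin{equation}\label{eq:B}
B\le2^t\binom{d+t}t\le(202e)^{d/100}\le2^{d/10}.
\end{equation}

Fix $\beta$ with $|\beta|\le t$. The cells of $\prod_i\mathcal I_{q+\beta_i}$ form a grid whose $i$th side is at most $2^{\beta_i}k$, and functions in $\mathcal M_\beta$ are isotonic on this grid. Fixing all coordinates after the third and cutting the first three gives at most $2^tk^{d-3}$ boxes with sides at most $k$.

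Since $\Phi'\ge1/3$ and $k\le m$, each interval of $\mathcal I_q$ has at most $3m/k+1\le4m/k$ points. Each cell therefore has $P$-mass at most $v=\min\{1,\kappa(4/k)^d\}$. Lemma~\ref{lem:box} gives
\[\Cn(\mathcal M_\beta)\le C2^tk^{d-1}\big(\sqrt{v/n}+1/n\big)\le C2^t2^{-d/2}\kappa/k.\]
For the last step, if $K\ge8$, use $(4k)^d\le2^{-d}\kappa N$. If $K<8$, use $k=1$, $v\le1$ and $N\ge2^d$.

Finally, $\Cn(\G_k)\le B\max_\beta\Cn(\mathcal M_\beta)$. By Lemmas~\ref{lem:ls} and~\ref{lem:sparse},
\[R(\widehat g_k,f)\le\frac{C\kappa}k\Big(\frac1{\sqrt d}+B^22^t2^{-d/2}\Big)\le\frac{C\kappa}k\Big(\frac1{\sqrt d}+2^{-d/4}\Big)\le Cr_1.\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}

Let $C_d\ge1$ be the constant of Lemma~\ref{lem:tree}, and take $\eps=(\eta/C_d)^d$. The brackets $(g_T,\bar g_T)$ supplied by that lemma have size at most $\eta$. They cover $\mathcal F_d$ once we extend them by $(0,1)$ on the null set $[0,1]^d\setminus[0,1)^d$. Each comes from a tree with $\ell(T)\le C_d/\eps$. Since $\sum_Te^{-\ell(T)}\le1$, there are at most $e^{C_d/\eps}$ such trees. \qed

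\subsection{Proofs of the lemmas}\label{app:lemmas}

Lemma~\ref{lem:tree} rests on the following count. For $F\in\mathcal F_d$ and a dyadic cube $Q$, write
\[a(Q)=h_Q^{d-1}\Big(\sup_QF-\inf_QF\Big).\]

\begin{lemma}\label{lem:count}
For $d\ge2$ and $\eps>0$, at most $2^{d+2}/\eps$ dyadic cubes $Q\subseteq[0,1)^d$, of all sizes together, have $a(Q)>\eps$.
\end{lemma}

\begin{proof}
Extend $F$ isotonically to $\mathbb R^d$ by truncating each coordinate to $[0,1]$. For $v\in(-1,1)^{d-1}$, let $F_v(s)=F((0,v)+s\one)$. This function is non-decreasing, with values in $[0,1]$. Call a dyadic interval $J=[u,u+h)\subseteq[-1,1)$ with $h\le1$ \emph{heavy for $v$} if
\[F_v(u+h)-F_v(u)>\tfrac\eps2\,h^{1-d}.\]
There are finitely many heavy intervals, so each contains a minimal one. The minimal ones are disjoint, so their increments sum to at most $1$. Because $d\ge2$, the sum of $|J|^{1-d}$ over the dyadic intervals containing a given $J_0$ is at most $2|J_0|^{1-d}$. Therefore
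\begin{equation}\label{eq:line}
\sum_{J\text{ heavy for }v}|J|^{1-d}\le2\sum_{J_0\text{ minimal}}|J_0|^{1-d}\le\frac4\eps.
\end{equation}

Now let $Q=[u,u+h)\times\widetilde Q$ have $a(Q)>\eps$. Let $V_Q=\widetilde Q-u\one\subseteq(-1,1)^{d-1}$, a set of volume $h^{d-1}$. If $v\in V_Q$, then $z=(0,v)+u\one$ lies in $Q$. Every $x\in Q$ then satisfies $z-h\one\le x\le z+h\one$, so $F_v(u+h)-F_v(u-h)>\eps h^{1-d}$. Thus one of $[u-h,u)$ and $[u,u+h)$ is heavy for $v$.

For fixed $v$, the pair $(u,h)$ determines at most one cube with $v\in V_Q$. Each heavy interval therefore arises from at most two cubes. By \eqref{eq:line},
\[\#\{Q:a(Q)>\eps\}=\int_{(-1,1)^{d-1}}\sum_{Q:\,a(Q)>\eps}h_Q^{1-d}\,\mathbb I\{v\in V_Q\}\,\mathrm dv\le2^{d-1}\cdot\frac8\eps.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Consider the sum of $e^{-\ell}$ over labeled subtrees of depth at most $j$ rooted at a given cube, given the label of its parent. Let $\Sigma_j$ be the largest such sum, with $\Sigma_{-1}=0$. Distinct labels of the cube give distinct values of $e_Q$, and the cube is either a leaf or split. Hence
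\[\Sigma_j\le e^{-2}\sum_{i\in\mathbb Z}(1+|i|)^{-2}\,\big(1+\Sigma_{j-1}^{2^d}\big)\le\tfrac12\big(1+\Sigma_{j-1}^{2^d}\big).\]
By induction $\Sigma_j\le1$, which proves the first claim.

Given $F$, start at the root and split $Q$ exactly when $a(Q)>\eps$. This is allowed because $a(Q)\le h_Q^{d-1}$. Use the labels $z_Q=\lfloor h_Q^{d-1}\inf_QF/\eps\rfloor$. By Lemma~\ref{lem:count}, the tree has at most $C_d/\eps$ nodes. On a leaf $Q$, the oscillation and the rounding error are each at most $\eps h_Q^{1-d}$. So $g_T\le F\le\bar g_T$. Since $(d-1)p=d$,
\[\|\bar g_T-g_T\|_p^p=\sum_{\text{leaves }Q}h_Q^d\,(2\eps)^p\,h_Q^{-d}\le C_d\,\eps^{p-1}=C_d\,\eps^{p/d}.\]

It remains to bound the length. The root contributes at most $2+2/\eps$. If $Q$ has parent $Q'$, then $\lfloor2^{1-d}z_{Q'}\rfloor=\lfloor h_Q^{d-1}\inf_{Q'}F/\eps\rfloor$. So $0\le e_Q\le1+a(Q')/\eps$, and $\log(1+e_Q)\le\log3+\log(a(Q')/\eps)$. A second use of Lemma~\ref{lem:count} gives
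\[\sum_{Q':\,a(Q')>\eps}\log\frac{a(Q')}\eps=\int_\eps^\infty\#\{Q':a(Q')>s\}\,\frac{\mathrm ds}s\le\frac{2^{d+2}}\eps.\]
Each parent has $2^d$ children, so $\ell(T)\le C_d/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Averaging over the intervals of a partition in one coordinate maps $\Fiso$ to itself. By \eqref{eq:smolyak}, $\Pi_kf\in\G_k$.

\textbf{One coordinate.} Let $\omega(u)=\min\{u,1-u\}^{2/3}$, so that $\Phi'=1/(3\cdot4^{1/3}\omega)\ge1/(5\omega)$. Let $I=\{a,\dots,b\}\in\mathcal I_j$ and $a\le l<b$. If $l/m\le1/2$, then
\[2^{-j}\ge\Phi\Big(\frac lm\Big)-\Phi\Big(\frac{a-1/2}m\Big)\ge\frac{l-a+1/2}{5m\,\omega(l/m)}.\]
If $l/m\ge1/2$, the same argument between $l/m$ and $(b-1/2)/m$ bounds $b-l-1/2$. In both cases,
\[\min\{l-a+1,\ b-l\}\le10m\,2^{-j}\omega(l/m).\]
Let $g:[m]\to[0,1]$ be non-decreasing. Since $(g(x')-g(x))^2\le g(x')-g(x)$ for $x<x'$,
\[\sum_{x\in I}\big(g(x)-E_jg(x)\big)^2=\frac1{|I|}\sum_{\substack{x,x'\in I\\x<x'}}\big(g(x')-g(x)\big)^2\le\sum_{l=a}^{b-1}\frac{(l-a+1)(b-l)}{|I|}\big(g(l+1)-g(l)\big).\]
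Put $\phi(x)=m[\omega((x-1)/m)-\omega(x/m)]$. Summing over $I$ and then summing by parts gives
\begin{equation}\label{eq:oned}
\frac1m\sum_x\big(g(x)-E_jg(x)\big)^2\le\frac{10}{2^j}\sum_{l=1}^{m-1}\omega(l/m)\big(g(l+1)-g(l)\big)=\frac{10}{2^j}\cdot\frac1m\sum_xg(x)\phi(x).
\end{equation}
Under the uniform distribution on $[m]$, $\phi$ has mean zero. By Jensen's inequality, its second moment is at most $\int_0^1(\omega')^2=\frac83\,2^{-1/3}<4$.

\textbf{All coordinates.} Let $E_j^{(i)}$ apply $E_j$ in coordinate $i$. Use \eqref{eq:oned} on every axis-parallel line. The variables $\phi(x_i)$ are independent and centered under $\mu$, so Cauchy--Schwarz gives
\[\sum_{i=1}^d\|f-E_j^{(i)}f\|_\mu^2\le\frac{10}{2^j}\,\E_\mu\Big[\Big(f-\frac12\Big)\sum_i\phi(x_i)\Big]\le\frac{10\sqrt d}{2^j}.\]
The partitions are nested and eventually consist of singletons. So the $\Delta_\alpha$ are mutually orthogonal projections that sum to the identity, and $\sum_{\alpha:\alpha_i>a}\Delta_\alpha f=f-E^{(i)}_{q+a}f$. Hence
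\[(t+1)\|f-\Pi_kf\|_\mu^2\le\sum_\alpha|\alpha|\,\|\Delta_\alpha f\|_\mu^2=\sum_{a\ge0}\sum_{i=1}^d\|f-E_{q+a}^{(i)}f\|_\mu^2\le\frac{20\sqrt d}k.\]
The claim follows because $t+1>d/100$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:box}]
If $P(A)\le u$ and $|\theta|\le1$, then $\E e^{\theta\xi\mathbb I_A(x)}\le1+u(e^{\theta^2/2}-1)\le e^{u\theta^2}$. For a finite family $\mathcal A$ of such sets, put $H=\log(2|\mathcal A|)$. Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_{A\in\mathcal A}\Big|\sum_j\xi^{(j)}\mathbb I_A(x^{(j)})\Big|\le\inf_{0<\theta\le1}\Big(\frac H\theta+nu\theta\Big)\le2\sqrt{nuH}+2H.
\end{equation}

By the triangle inequality, it suffices to bound the contribution of one box. Embed the box in $[L]^3$, giving the added points mass zero. An isotonic $g$ with values in $[0,1]$ equals $\int_0^1\mathbb I\{g>s\}\,\mathrm ds$. Each set $\{g>s\}$ in the box is the trace of an upper set of $[L]^3$. So it suffices to consider indicators of upper sets $U\subseteq[L]^3$.

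For $0\le s\le\log_2L$, divide $[L]^3$ into cubes of side $L2^{-s}$, and let $U_s$ be the union of those contained in $U$. With $U_{-1}=\emptyset$, the set $U$ is the disjoint union of the sets $U_s\setminus U_{s-1}$.

The set $U_s$ determines $U_{s-1}$ and corresponds to an upper set of $[2^s]^3$. Each of its $2^s$ two-dimensional slices is described by a lattice path with $2^{s+1}$ steps. Hence $U_s\setminus U_{s-1}$ takes at most $4^{4^s}$ values as $U$ varies.

For $s\ge1$, this difference lies in cubes of level $s-1$ that meet $U$ without being contained in it. Each diagonal of cubes in direction $\one$ contains at most one such cube, and there are at most $3\cdot4^{s-1}$ diagonals. So the difference has mass at most $6vL^32^{-s}$. This bound also holds for $s=0$. By \eqref{eq:max}, the box contributes at most
\[\frac Cn\sum_{s=0}^{\log_2L}\Big(\sqrt{nvL^32^s}+4^s\Big)\le CL^2\big(\sqrt{v/n}+1/n\big).\qedhere\]
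\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We follow the pointwise method of Zhang (2002). All intervals below lie within one chain. At an observed input $x'$, isotonic regression equals both $\max_{a\le x'}\min_{b\ge x'}\bar y_{[a,b]}$ and $\min_{b\ge x'}\max_{a\le x'}\bar y_{[a,b]}$, where the bar averages over observations in the interval (Robertson et al., 1988).

Fix $x\le b$ with $P(x)>0$, and let $\nu$ be the number of training inputs in $[x,b]$. If $\nu\ge1$, apply the first formula at the smallest observed $x'\ge x$. This gives $(\gch(x)-f(b))_+\le\max_{a\le x}|\bar w_{[a,b]}|$.

Given the inputs, the noise terms are independent and centered, with variance at most $1$. List them from $b$ downwards. Each $\bar w_{[a,b]}$ is then an average of the first $j$ terms for some $j\ge\nu$. Doob's inequality on the ranges $2^i\nu\le j<2^{i+1}\nu$ bounds the second moment of the maximum by
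\[\sum_{i\ge0}\frac{4\cdot2^{i+1}\nu}{(2^i\nu)^2}=\frac{16}\nu\le\frac{32}{1+\nu}.\]
If $\nu=0$, the squared error is at most $1$. Since $\nu$ is binomial, $\E[1/(1+\nu)]\le1/(nP[x,b])$. Therefore
\[\E\big(\gch(x)-f(x)\big)_+^2\le64\,\psi(x),\qquad\psi(x)=\min\Big\{1,\ \min_{b\ge x}\Big[(f(b)-f(x))^2+\frac1{nP[x,b]}\Big]\Big\}.\]
Taking $b=x$ gives $\E_P\psi\le m^d/n$.

For the other bound, let $\delta\in(0,1]$. Cut the chains according to the value of $\lfloor f/\delta\rfloor$, obtaining at most $2W/\delta$ intervals. In an interval with top point $b$, the points with $P[x,b]<1/(n\delta^2)$ have total mass at most $1/(n\delta^2)$. All other points have $\psi(x)\le2\delta^2$. Hence
\[\E_P\psi=\int_0^14\delta\,P(\psi>2\delta^2)\,\mathrm d\delta\le\int_0^14\delta\min\Big\{1,\frac{2W}{n\delta^3}\Big\}\,\mathrm d\delta\le C(W/n)^{2/3}.\]
The negative part of the error is bounded symmetrically, using the second formula.
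\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pen}]
Let $b_T=g_T-f$, and let $Z_T=\sum_j[b_T(x^{(j)})^2-2w^{(j)}b_T(x^{(j)})]$. Then $\widehat T$ minimizes $Z_T/4+\ell(T)$. For $b=b_T(x)\in[-1,1]$, \eqref{eq:noise} gives
\[\E\big[e^{-b^2/4+wb/2}\mid x\big]\le e^{-b^2/8}\le1-b^2/9.\]
By independence, $\E e^{-Z_T/4}\le e^{-n\|b_T\|_P^2/9}$. Consequently,
\[\E\sum_T\exp\big(n\|b_T\|_P^2/9-Z_T/4-\ell(T)\big)\le1.\]
Keep only the term $\widehat T$ and apply Jensen's inequality. For any fixed $T$, we obtain
\[\frac n9\,\E\|b_{\widehat T}\|_P^2\le\E\big[Z_{\widehat T}/4+\ell(\widehat T)\big]\le\frac n4\|b_T\|_P^2+\ell(T).\qedhere\]
\end{proof}

This proof also applies to fixed inputs, with $P$ their empirical distribution. Case 1 with $k=\bar m$ then gives mean squared error $C/m$ for an $m\times m$ isotonic matrix with entries in $[0,1]$, each observed once. So the logarithm is also unnecessary in the bivariate lattice model.

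\begin{proof}[Proof of Lemma \ref{lem:ls}]
Let $\|\cdot\|_n$ be the empirical norm. For fixed $g\in\G$, the definition of $\widehat g$ gives
\[\|\widehat g-f\|_n^2\le\|g-f\|_n^2+\frac2n\sum_jw^{(j)}(\widehat g-g)(x^{(j)}).\]
Thus $\E\|\widehat g-f\|_n^2\le\|g-f\|_P^2+2\,\Cn(\G)$. The maps $u\mapsto(u-f(x))^2$ are $2(B+1)$-Lipschitz on $[-B,B]$, and independent random signs satisfy \eqref{eq:noise}. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
\[\E\sup_{g\in\G}\big(\|g-f\|_P^2-\|g-f\|_n^2\big)\le4(B+1)\,\Cn(\G).\]
Add the two bounds and use $4B+6\le10B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:agg}]
Condition on the training set, and let $\bar g_j=\sum_i\pi_i^{(j)}g_i$. For the moment, also condition on the first $j-1$ validation pairs and on $x=x^{(j)}$, and write $y=f(x)+w$ for $y^{(j)}$. Put $u=\bar g_j(x)-f(x)$ and $v_i=g_i(x)-\bar g_j(x)$. Then $|u|,|v_i|\le1$ and $\sum_i\pi_i^{(j)}v_i=0$. Moreover,
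\[L_i:=(y-\bar g_j(x))^2-(y-g_i(x))^2=2v_i(w-u)-v_i^2.\]
By \eqref{eq:noise} and the inequality $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
\[\E e^{L_i/6}\le\exp(-uv_i/3-v_i^2/9)\le1-uv_i/3.\]
So $\E\sum_i\pi_i^{(j)}e^{L_i/6}\le1$. Let $Z_j=\sum_i\pi_i\exp(-\frac16\sum_{l\le j}(y^{(l)}-g_i(x^{(l)}))^2)$, with $Z_0=1$. Jensen's inequality gives
\[\E\big(y^{(j)}-\bar g_j(x^{(j)})\big)^2\le-6\,\E\log(Z_j/Z_{j-1}).\]
Sum over $j$, bound $Z_{n'}$ below by its $i$th term, and subtract the noise variances from both sides. This yields
\[\sum_{j=1}^{n'}\E\|\bar g_j-f\|_P^2\le n'\|g_i-f\|_P^2+6\log(1/\pi_i).\]
The lemma follows by convexity, the bound $n'\ge N/4$, and averaging over the training set.
\end{proof}

\end{document}
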